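\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ox}{\bar x}
\DeclareMathOperator{\gph}{gph}

\begin{document}

\title{\large\bf A SHORT PROOF OF THE CODERIVATIVE FORMULAS FOR METRIC PROJECTIONS ONTO ISOTONE PROJECTION CONES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Hien's formulas for the Fr\'echet and Mordukhovich coderivatives of the metric projection onto an isotone projection cone in $\R^n$. In suitable coordinates, a linear functional on the graph of the projection is a sum of $n$ functions of one variable. The functional is a Fr\'echet normal exactly when each summand has a local maximum, and both formulas are read off from this. The proof uses only the definitions and the projection theorem for convex sets.

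Isotonicity is never needed. Hence the formulas, and their consequences for the covering constant and for the Aubin property of complementarity problems, hold for every latticial cone.
\end{abstract}

\noindent{\bf Key words.} metric projection, isotone projection cone, latticial cone, coderivative, Aubin property

\noindent{\bf Mathematics Subject Classification.} 49J52, 49J53, 90C31, 90C33

\section{Introduction}

A complementarity problem over a closed convex cone $K$ can be written as an equation involving the metric projection $P_K$. The Lipschitzian stability of its solutions can then be tested by means of the coderivatives of $P_K$, which makes explicit formulas for them useful. Outrata and Sun \cite{OS08} found such formulas for the second-order cone. The nonnegative orthant was considered by Li \cite{Li24} and by Hien and Quan \cite{HQ24}.

Recently, Hien \cite[Theorems 3.6 and 3.9]{H26} computed the Fr\'echet and Mordukhovich coderivatives of $P_K$ for isotone projection cones, which form a subclass of the latticial (or simplicial) cones \cite{IN92}. That proof decomposes each direction by a pivoting procedure, justified by the nonnegativity of the inverse of an $M$-matrix. It then estimates difference quotients through orthogonal projectors that vary with the direction. The case of general latticial cones is proposed in \cite[Section 5]{H26} for further study.

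The formulas can also be reached, for all latticial cones, through the theory of normal cone mappings. Dontchev and Rockafellar \cite{DR96} described the normals to the graph of the normal cone mapping of a polyhedron by means of a reduction lemma and the faces of the critical cone. Versions in terms of the constraint data appear in \cite{HMN10,HR07}. For linearly independent constraints, Henrion, Outrata and Surowiec \cite{HOS09} use a transformation formula of Mordukhovich and Outrata to pass to the orthant. The shortest derivation from earlier results that we know is of this last kind. One computes the normal cones to the boundary of a planar quadrant, applies the product rule for normal cones, and carries the result to the graph of $P_K$ by the rule for changes of variables.

The purpose of this paper is to prove both formulas directly, with no pivoting, directional derivatives, critical cones or calculus rules. We use the parametrization of $P_K$ by positive and negative parts due to Abbas and N\'emeth \cite{AN12} (see also \cite[Lemma 3]{FN15}), and we include its short proof. The main observation is that $x\mapsto\la z,x\ra-\la y,P_K(x)\ra$ then becomes a sum of functions $as^++cs^-$ in separate real variables, and that Hien's conditions say precisely that each summand has a local maximum. Testing along coordinate rays, and checking the sign of the numerator for the converse, is how the Fr\'echet coderivative is found for the orthant in \cite[Theorem 3.1]{HQ24}. The separation of variables shows that this idea does not require orthogonal generators. The passage to the Mordukhovich coderivative is the usual finiteness argument, as in \cite{DR96,H26}.

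Section 2 contains the definitions. The whole proof consists of Lemma~\ref{lem:X} and Theorems~\ref{thm:F} and~\ref{thm:M} in Section 3. Section 4 extends the two applications in \cite{H26} to latticial cones, and Section 5 contains closing comments.

\section{Preliminaries}

Put $N:=\{1,\dots,n\}$, and let $e_1,\dots,e_n$ be the standard basis of $\R^n$. For $s\in\R$, write $s^+:=\max\{s,0\}$ and $s^-:=\max\{-s,0\}$. The closed ball with center $x$ and radius $r$ is $\B(x,r)$. The polar of a cone $K$ is $K^\circ:=\{q\mid\la q,c\ra\le0\text{ for all }c\in K\}$.

\begin{Definition}[see \cite{RW98}]
The \emph{Fr\'echet normal cone} to a set $\Omega\subset\R^d$ at $\bar w\in\Omega$ is
\[
\widehat N_\Omega(\bar w):=\Bigl\{v\in\R^d\ \Big|\ \limsup_{w\to\bar w,\ w\in\Omega\setminus\{\bar w\}}\frac{\la v,w-\bar w\ra}{\|w-\bar w\|}\le0\Bigr\}.
\]
The \emph{Mordukhovich normal cone} $N_\Omega(\bar w)$ consists of the limits of sequences $v^k\in\widehat N_\Omega(w^k)$ with $w^k\in\Omega$ and $w^k\to\bar w$.
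\end{Definition}

Two facts are immediate from this definition.
\begin{itemize}
\item[(N1)] If $\la v,\cdot\ra$ has a local maximum on $\Omega$ at $\bar w$, then $v\in\widehat N_\Omega(\bar w)$.
\item[(N2)] If $v\in\widehat N_\Omega(\bar w)$ and the segment $[\bar w,w]$ lies in $\Omega$, then $\la v,w-\bar w\ra\le0$.
\end{itemize}
Indeed, the quotient is nonpositive near $\bar w$ in the first case and constant along the segment in the second.

\begin{Definition}[see \cite{RW98}]
The \emph{Fr\'echet} and \emph{Mordukhovich coderivatives} of $\Phi:\R^m\rightrightarrows\R^n$ at a point $\bar w$ of its graph are given, for $y\in\R^n$, by
\[
\widehat D^*\Phi(\bar w)(y):=\{z\mid(z,-y)\in\widehat N_{\gph\Phi}(\bar w)\},\qquad
D^*\Phi(\bar w)(y):=\{z\mid(z,-y)\in N_{\gph\Phi}(\bar w)\}.
\]
For a single-valued mapping $f$ we write $\ox$ in place of $\bar w=(\ox,f(\ox))$.
\end{Definition}

Thus, for continuous $f$, the relation $z\in D^*f(\ox)(y)$ means that there are
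\begin{equation}\label{eq:seq}
(x^k,y^k,z^k)\to(\ox,y,z)\quad\text{with}\quad z^k\in\widehat D^*f(x^k)(y^k).
\end{equation}

The only outside result in the proof of the coderivative formulas is the projection theorem \cite[Section III.3]{HL93}. It states that the metric projection $P_C$ onto a nonempty closed convex set $C\subset\R^n$ is single-valued and nonexpansive, and that
\begin{equation}\label{eq:proj}
p=P_C(p+q)\iff p\in C\ \text{ and }\ \la q,c-p\ra\le0\ \text{ for all }c\in C.
\end{equation}
For a closed convex cone $K$, the choices $c=0$ and $c=2p$ turn this into Moreau's criterion \cite{M62}:
\begin{equation}\label{eq:cone}
p=P_K(p+q)\iff p\in K,\quad q\in K^\circ,\quad\la p,q\ra=0.
\end{equation}

\begin{Definition}[see \cite{IN92}]
A \emph{latticial cone} is a set $K=\{\sum_{i\in N}\alpha_ib_i\mid\alpha_i\ge0\}$, where $b_1,\dots,b_n$ is a basis of $\R^n$. Its \emph{associated basis} $u_1,\dots,u_n$ is defined by $\la u_j,b_i\ra=-\delta_{ij}$.
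\end{Definition}

The isotone projection cones of \cite{H26} are the latticial cones for which $x'-x\in K$ implies $P_K(x')-P_K(x)\in K$. We do not assume this property.

\section{Coderivatives of the Metric Projection onto Latticial Cones in $\R^n$}

From now on, $K$ is a latticial cone with generators $b_i$ and associated basis $u_i$. We begin with the parametrization from \cite{AN12,FN15}.

\begin{Lemma}\label{lem:X}
The mapping $X(t):=\sum_{i\in N}(t_i^+b_i+t_i^-u_i)$ is a homeomorphism of $\R^n$ onto itself, and $P_K(X(t))=\sum_{i\in N}t_i^+b_i$.
\end{Lemma}

\begin{proof}
Let $p=\sum_i\alpha_ib_i$ and $q=\sum_i\beta_iu_i$. Then $\la q,b_i\ra=-\beta_i$ and $\la p,q\ra=-\sum_i\alpha_i\beta_i$. By \eqref{eq:cone}, $p=P_K(p+q)$ holds if and only if $\alpha_i,\beta_i\ge0$ and $\alpha_i\beta_i=0$ for all $i$, that is, if and only if $\alpha_i=t_i^+$ and $\beta_i=t_i^-$ with $t=\alpha-\beta$.

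This gives the formula for $P_K(X(t))$. It also shows that $X(t)=x$ has exactly one solution, namely $t=\alpha-\beta$, where $\alpha$ and $\beta$ are the coordinates of $p=P_K(x)$ and $q=x-P_K(x)$. This solution is continuous in $x$ because $P_K$ is, and $X$ is clearly continuous.
\end{proof}

For $x=X(t)$, define
\[
I_x^+:=\{i\mid t_i>0\},\qquad I_x^\bullet:=\{i\mid t_i=0\},\qquad I_x^-:=\{i\mid t_i<0\}.
\]
In other words, $I_x^+$ and $I_x^-$ are the unique disjoint sets such that $x$ is a combination, with positive coefficients, of the $b_i$ $(i\in I_x^+)$ and the $u_i$ $(i\in I_x^-)$. These are therefore the index sets of \cite{H26}. For disjoint $A,B\subset N$ and $y\in\R^n$, put
\begin{equation}\label{eq:Z}
Z(A,B;y):=\left\{z\in\R^n\ \middle|\
\begin{aligned}
&\la z,b_i\ra=\la y,b_i\ra&&\text{for }i\in A,\\
&\la z,u_i\ra=0&&\text{for }i\in B,\\
&\la z,b_i\ra\le\la y,b_i\ra,\ \ \la z,u_i\ra\le0&&\text{for }i\in N\setminus(A\cup B)
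\end{aligned}\right\}.
\end{equation}

When $K$ is an isotone projection cone, the next two results are Theorems 3.6 and 3.9 of \cite{H26}.

\begin{Theorem}\label{thm:F}
Let $K\subset\R^n$ be a latticial cone. For all $\ox,y\in\R^n$,
\[
\widehat D^*P_K(\ox)(y)=Z(I^+_{\ox},I^-_{\ox};y).
\]
\end{Theorem}

\begin{proof}
Write $\ox=X(\bar t)$ and fix $z\in\R^n$. By Lemma~\ref{lem:X},
\[
\Gamma(t):=\bigl(X(t),P_K(X(t))\bigr)=\sum_{i\in N}\bigl[t_i^+(b_i,b_i)+t_i^-(u_i,0)\bigr]
\]
is a homeomorphism of $\R^n$ onto $\gph P_K$, and
\begin{equation}\label{eq:sep}
\la(z,-y),\Gamma(t)\ra=\sum_{i\in N}g_i(t_i),\qquad g_i(s):=\la z-y,b_i\ra s^++\la z,u_i\ra s^-.
\end{equation}
A function $as^++cs^-$ has a local maximum at a given positive point exactly when $a=0$, at a given negative point exactly when $c=0$, and at $0$ exactly when $a,c\le0$. Hence $z\in Z(I^+_{\ox},I^-_{\ox};y)$ means that
\begin{equation}\label{eq:max}
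g_i\text{ has a local maximum at }\bar t_i\text{ for every }i\in N.
\end{equation}

\noindent(``$\supset$'') If \eqref{eq:max} holds, then by \eqref{eq:sep} the functional $\la(z,-y),\cdot\ra$ has a local maximum on $\gph P_K$ at $\Gamma(\bar t)$. By (N1), $z\in\widehat D^*P_K(\ox)(y)$.

\smallskip
\noindent(``$\subset$'') Let $z\in\widehat D^*P_K(\ox)(y)$ and $i\in N$. For small $s$ of either sign, $\bar t_i(\bar t_i+s)\ge0$. So $\Gamma$ is affine on $[\bar t,\bar t+se_i]$ and maps it onto a segment in $\gph P_K$. By (N2) and \eqref{eq:sep}, $g_i(\bar t_i+s)\le g_i(\bar t_i)$, which is \eqref{eq:max}.
\end{proof}

\begin{Theorem}\label{thm:M}
Let $K\subset\R^n$ be a latticial cone. For all $\ox,y\in\R^n$,
\[
D^*P_K(\ox)(y)=\bigcup_{I,J\subset I^\bullet_{\ox},\ I\cap J=\emptyset}Z(I^+_{\ox}\cup I,\,I^-_{\ox}\cup J;\,y).
\]
\end{Theorem}

\begin{proof}
(``$\subset$'') Let $z\in D^*P_K(\ox)(y)$ and take sequences as in \eqref{eq:seq}. Since $X^{-1}$ is continuous, $I^+_{\ox}\subset I^+_{x^k}$ and $I^-_{\ox}\subset I^-_{x^k}$ for large $k$. As $N$ is finite, along a subsequence we have
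\begin{equation}\label{eq:pattern}
I^+_{x^k}=I^+_{\ox}\cup I,\qquad I^-_{x^k}=I^-_{\ox}\cup J
\end{equation}
with fixed disjoint $I,J\subset I^\bullet_{\ox}$. By Theorem~\ref{thm:F}, $z^k\in Z(I^+_{\ox}\cup I,I^-_{\ox}\cup J;y^k)$, and the relations in \eqref{eq:Z} pass to the limit.

\smallskip
\noindent(``$\supset$'') Given disjoint $I,J\subset I^\bullet_{\ox}$, the points $x^k:=\ox+\frac1k\bigl(\sum_{i\in I}b_i+\sum_{j\in J}u_j\bigr)$ tend to $\ox$ and satisfy \eqref{eq:pattern}. By Theorem~\ref{thm:F}, every $z\in Z(I^+_{\ox}\cup I,I^-_{\ox}\cup J;y)$ satisfies \eqref{eq:seq} with $y^k=y$ and $z^k=z$.
\end{proof}

This completes the proof of the two formulas. The rest of the paper contains complements and applications.

\begin{Remark}\label{rem}
(i) The union in Theorem~\ref{thm:M} can be tested one index at a time. Put $a_i:=\la z-y,b_i\ra$ and $c_i:=\la z,u_i\ra$. Then $z\in D^*P_K(\ox)(y)$ if and only if $a_i=0$ on $I^+_{\ox}$, $c_i=0$ on $I^-_{\ox}$, and each $i\in I^\bullet_{\ox}$ satisfies $a_ic_i=0$ or $a_i,c_i<0$. This is the familiar form of the M-stationarity conditions for complementarity constraints.

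(ii) Isotonicity enters \cite{H26} through Theorem 3.2 of that paper. For a partition $N=I_1\cup I_2\cup I_3$, that theorem writes any $h\in\R^n$ as a linear combination of the $b_i$ $(i\in I_1)$ and the $u_i$ $(i\in I_3)$, plus a nonnegative multiple of either $b_i$ or $u_i$ for each $i\in I_2$. We did not need this representation, but it too exists for every latticial cone. Let $\bar t_i$ equal $1,0,-1$ on $I_1,I_2,I_3$, respectively, and put $t:=X^{-1}(X(\bar t)+\varepsilon h)$. For small $\varepsilon>0$ we have $t_i>0$ on $I_1$ and $t_i<0$ on $I_3$, so $h=(X(t)-X(\bar t))/\varepsilon$ has the required form.
\end{Remark}

For a general polyhedron there are no coordinates like those of Lemma~\ref{lem:X}, but (N1) and (N2) still determine the Fr\'echet coderivative. The following statement is a form of the description of Fr\'echet normals in \cite{DR96}, obtained here without the reduction lemma. For convex sets, $N_C(p)$ is the normal cone of convex analysis.

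\begin{Proposition}
Let $C\subset\R^n$ be a nonempty convex polyhedron and $\ox\in\R^n$. Put $\bar p:=P_C(\ox)$, $\bar q:=\ox-\bar p$ and $G:=N_C(\bar p)$, and let $E$ be the set of maximizers of $\la\bar q,\cdot\ra$ on $C$. Then
\[
\widehat D^*P_C(\ox)(y)=\bigl(y+N_E(\bar p)\bigr)\cap N_G(\bar q)\qquad\text{for all }y\in\R^n.
\]
\end{Proposition}

\begin{proof}
The sets $E$ and $G$ are convex, and $\bar p\in E$, $\bar q\in G$ by \eqref{eq:proj}. For $p=P_C(x)$ and $q=x-p$,
\begin{equation}\label{eq:poly}
\la(z,-y),(x,p)-(\ox,\bar p)\ra=\la z-y,p-\bar p\ra+\la z,q-\bar q\ra.
\end{equation}
By \eqref{eq:proj}, $P_C(p+\bar q)=p$ for all $p\in E$, and $P_C(\bar p+q)=\bar p$ for all $q\in G$. Thus (N2) and \eqref{eq:poly} give ``$\subset$''.

For ``$\supset$'', by (N1) and \eqref{eq:poly} it suffices to show that $p\in E$ and $q\in G$ when $x$ is near $\ox$. The cone $N_C(p)$ contains $q$, depends only on the set of inequalities of $C$ active at $p$, and grows with that set. For $x$ near $\ox$, every inequality active at $p$ is active at $\bar p$, so $q\in G$. Moreover, $C$ has finitely many normal cones, all closed, so those not containing $\bar q$ miss a common neighborhood of $\bar q$. Hence $\bar q\in N_C(p)$ for $x$ near $\ox$, that is, $p\in E$.
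\end{proof}

\begin{Example}
Let $K\subset\R^2$ be generated by $b_1=(1,0)$ and $b_2=(-1,1)$, so that $u_1=(-1,-1)$ and $u_2=(0,-1)$. For $x=b_1+u_2=-b_2$ we have $0-x\in K$ but $P_K(0)-P_K(x)=-b_1\notin K$. Thus $K$ is not an isotone projection cone. At $\ox=u_1$ we have $I^-_{\ox}=\{1\}$ and $I^\bullet_{\ox}=\{2\}$. With $\mu:=(y_2-y_1)/2$, Theorems~\ref{thm:F} and~\ref{thm:M} give
\[
\widehat D^*P_K(\ox)(y)=\{\lambda b_2\mid0\le\lambda\le\mu\},\qquad
D^*P_K(\ox)(y)=\widehat D^*P_K(\ox)(y)\cup\{0,\mu b_2\}.
\]
When $\mu<0$, the first set is empty and the second has two points.
\end{Example}

\section{Applications to the Covering Constant and to Complementarity Problems}

We now check that the two applications in \cite[Section 4]{H26} hold for all latticial cones. The deductions are essentially those of that paper.

\begin{Definition}[see \cite{H26}]
The \emph{covering constant} of $f:\R^n\to\R^n$ at $\ox$ is
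\[
\widehat\alpha(f,\ox):=\sup_{\eta>0}\inf\bigl\{\|z\|\ \big|\ z\in\widehat D^*f(x)(y),\ x\in\B(\ox,\eta),\ f(x)\in\B(f(\ox),\eta),\ \|y\|=1\bigr\}.
\]
\end{Definition}

\begin{Theorem}
For a latticial cone $K$, the constant $\widehat\alpha(P_K,\ox)$ equals $1$ if $\ox\in\operatorname{int}K$, and $0$ otherwise.
\end{Theorem}

\begin{proof}
The interior of $K$ consists of the points $x$ with $I_x^+=N$. On this open set Theorem~\ref{thm:F} gives $\widehat D^*P_K(x)(y)=\{y\}$, so the constant is $1$. If $\ox\notin\operatorname{int}K$, choose $j\notin I^+_{\ox}$ and put $y:=-u_j/\|u_j\|$. Then $\la y,b_i\ra=\delta_{ij}/\|u_j\|$, so $0\in\widehat D^*P_K(\ox)(y)$ by Theorem~\ref{thm:F}, and the constant is $0$.
\end{proof}

Next, let $F:\R^m\times\R^n\to\R^n$ be continuously differentiable, and consider the solution mapping
\[
S(\theta):=\{x\in K\mid-F(\theta,x)\in K^\circ,\ \la x,F(\theta,x)\ra=0\}.
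\]
It has the \emph{Aubin property} around $(\bar\theta,\ox)\in\gph S$ if there are $\kappa,r>0$ such that
\[
S(\theta)\cap\B(\ox,r)\subset S(\theta')+\B(0,\kappa\|\theta-\theta'\|)\qquad\text{for all }\theta,\theta'\in\B(\bar\theta,r).
\]
We use two standard results. The Mordukhovich criterion \cite[Theorem 9.40]{RW98} states that a mapping $S$ with closed graph has this property if and only if $D^*S(\bar\theta,\ox)(0)=\{0\}$. By \cite[Exercise 6.7]{RW98}, if $H$ is continuously differentiable, $\Omega$ is closed, $H(w)\in\Omega$ and $\nabla H(w)$ is surjective, then $N_{H^{-1}(\Omega)}(w)=\nabla H(w)^TN_\Omega(H(w))$.

\begin{Theorem}
Let $K$ be a latticial cone, let $\ox\in S(\bar\theta)$, and suppose that $L:=F'_\theta(\bar\theta,\ox)$ is surjective. Put $M:=F'_x(\bar\theta,\ox)$ and $\xi:=\ox-F(\bar\theta,\ox)$. Then $S$ has the Aubin property around $(\bar\theta,\ox)$ if and only if, for all disjoint $I,J\subset I^\bullet_\xi$, the system
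\[
\begin{aligned}
&\la M^Tz,b_i\ra=0&&\text{for }i\in I^+_\xi\cup I,\\
&\la z,u_i\ra=0&&\text{for }i\in I^-_\xi\cup J,\\
&\la M^Tz,b_i\ra\le0,\ \ \la z,u_i\ra\le0\quad&&\text{for }i\in I^\bullet_\xi\setminus(I\cup J)
\end{aligned}
\]
has only the solution $z=0$.
\end{Theorem}

\begin{proof}
Let $H(\theta,x):=(x-F(\theta,x),x)$. By \eqref{eq:cone}, $\gph S=H^{-1}(\gph P_K)$, which is closed. The Jacobian $\nabla H(\bar\theta,\ox)$ is surjective because $L$ is, and its transpose sends $(z,-y)$ to $(-L^Tz,\,z-M^Tz-y)$. Therefore
\[
D^*S(\bar\theta,\ox)(0)=\{-L^Tz\mid z\in D^*P_K(\xi)(z-M^Tz)\}.
\]
By Theorem~\ref{thm:M}, the vectors $z$ on the right are the solutions of the stated systems. Since $L^T$ is injective, the Mordukhovich criterion gives the assertion.
\end{proof}

\section{Conclusions}

The coderivative formulas of \cite{H26} express the condition that $n$ functions of one variable, each with at most one kink, have local maxima at prescribed points. The angles between the generators do not enter this condition. For that reason the formulas and their applications hold for all latticial cones, which is the extension proposed in \cite{H26}. The proof relies on the graph of the projection containing enough segments through each of its points. This remains true for polyhedra, whereas curved cones such as the second-order cone \cite{OS08} require additional analysis.

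\end{document}
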